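# The Delivery Man Problem and Random Assignments: An Exponential Lower Bound for Branching on Arc Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Delivery Man Problem* (DMP) asks for a Hamiltonian circuit minimizing the sum of the arrival times. In practice it resists exact solution far more than the Traveling Salesman Problem (TSP). We prove a separation of this kind on random instances.

Let each arc cost be a processing time, uniform on $\{1,\dots,K\}$, plus a change-over time, uniform on $[0,1]$, where $K$ is a sufficiently large constant. With probability tending to one, every enumerative algorithm that fathoms by the position-indexed linear relaxation, and that branches and cuts in the arc variables, needs exponentially many subproblems. This remains true when short cycles are eliminated and all valid TSP inequalities are supplied free. On the same instances, the TSP is known to be solvable in quasi-polynomial time from the assignment bound.

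The lower bound also holds for independent uniform costs when the objective is tour length plus a small fixed multiple of the mean arrival time. Cuts and branching in the position variables are not covered, and neither is the case $K=1$.

**Keywords:** Delivery Man Problem, Cumulative Costs, Random Assignment Problem, Branch-and-Bound.

---

Let $V=\{1,\dots,n\}$ be the vertex set of a complete directed graph with arc costs $c_{ij}$. Vertex 1 is the depot. A *tour* $T$ is a Hamiltonian circuit, with arcs $e_1,\dots,e_n$ listed from the depot. The ***Delivery Man Problem*** (DMP) is to minimize

$$z(T)=\sum_{k=1}^n (n-k+1)\,c(e_k). \tag{1}$$

A standard application is to sequence jobs on one machine so as to minimize total flow time. In that case $c_{ij}=p_j+s_{ij}$, where $p_j$ is a processing time and $s_{ij}$ a change-over time. Minimizing the total duration instead gives the asymmetric TSP.

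Picard and Queyranne (1978) introduced a formulation with one variable for each arc and position. It underlies the algorithms of Lucena (1990), Abeledo et al. (2013), and Bulhões, Sadykov and Uchoa (2018). Fischetti, Laporte and Martello (1991) derived bounds from cumulative matroids and tested them on random instances. They concluded that the DMP is much harder in practice than the TSP. Worst-case theory does not explain this observation. Both problems are NP-hard, and both have constant-factor approximations under the triangle inequality (see Blauth and Mousavi, 2025).

The ease of the random asymmetric TSP is well understood. Karp (1979) showed that the assignment bound is asymptotically exact, and Frieze and Sorkin (2007) sharpened his estimate. Bell and Frieze (2023) gave an exact enumerative algorithm based on this bound that runs in quasi-polynomial time with high probability. For random Euclidean instances, Frieze and Pegden (2017) proved lower bounds for branch-and-bound with certain TSP relaxations. We know of no earlier average-case result of either kind for the DMP.

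We show that cumulative multipliers can create a difficulty that survives even a complete description of the TSP polytope. Section 1 defines the algorithms considered and states the results. Section 2 studies near-optimal assignments. Section 3 bounds what a tour can gain by using cheap arcs early, and Section 4 shows that a fractional solution gains more. The proofs are completed in Section 5, and Section 6 concludes.

## 1. Relaxations and Enumeration

### 1.1 Route Formulation

A *route* is a closed walk of $n$ arcs that starts and ends at the depot and does not visit it in between. Its cost is given by (1). For a route $W$, let $\chi^W$ be the vector counting how often each arc is used. Call $W$ *admissible* if it contains no closed subwalk with at most $\ln n/(7\ln\ln n)$ arcs. For a vector $y$ of arc variables, define

$$\Phi(y)=\min\Big\{\sum_W x_W\,z(W)\ :\ \sum_W x_W\chi^W=y,\ \ \sum_W x_W=1,\ \ x\ge0\Big\},$$

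where $W$ ranges over admissible routes. The minimum of the empty set is $+\infty$.

Without the admissibility condition, minimizing $\Phi$ under the degree constraints gives the linear relaxation of Picard and Queyranne. Admissibility can only strengthen the bound.

### 1.2 Certificates

A *certificate* for a value $Z$ is a family of convex sets of vectors $y$ such that

1. the vector $\chi^T$ of every tour lies in one of the sets; and
2. $\Phi(y)\ge Z$ at every point of every set.

Consider an enumerative algorithm that branches on linear disjunctions in $y$, adds cuts in $y$ that are valid for the tours of the current subproblem, and fathoms by a bound no stronger than $\Phi$. Its leaves form a certificate for the lower bound it proves. The branching rule and the cuts are otherwise arbitrary, and may take any amount of time to find. Branching by extending a path from the depot is a special case.

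Dominance tests are outside this definition. So are cuts, branching and variable fixing that refer to the positions of arcs.

### 1.3 Main Results

Let $z^*$ be the optimal value. We write "whp" for "with probability tending to one".

**Theorem 1.** *There is a constant $K_0$ such that for every fixed integer $K\ge K_0$ there is $\delta>0$ with the following property. Let $c_{ij}=p_j+s_{ij}$, where the $p_j$ are uniform on $\{1,\dots,K\}$, the $s_{ij}$ are uniform on $[0,1]$, and all are independent. Then whp every certificate for $z^*-\delta n$ has at least $e^{\delta n}$ sets.*

These instances satisfy the triangle inequality. Their optimal value exceeds that of the instance without change-over times by only $O(n)$, as shown in the Appendix. Thus $\delta n$ is a constant fraction of the part of the objective that sorting the jobs does not determine. The processing times add the same amount to the length of every tour, so the theorem of Bell and Frieze applies to the TSP on these instances.

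**Theorem 2.** *The conclusion of Theorem 1 also holds, for every fixed $K\ge K_0$, when the $c_{ij}$ are independent and uniform on $[0,1]$ and the multipliers in (1) are replaced by $Kn-k+1$.*

Here $z^*=\Theta(n)$, and the objective is proportional to tour length plus $1/(K-1)$ times the mean arrival time. Hence a small weight on arrival times already produces a constant relative gap, even when $y$ is confined to the TSP polytope.

The proof compares two ways of placing cheap arcs early. Short tours are too few for any of them to do this well. However, exponentially many short tours are far apart. Two of them cross so often that their arcs can be recombined into two routes that do it much better on average.

## 2. Near-Optimal Assignments

Let $u$ be an $m\times m$ matrix with independent entries uniform on $[0,m]$. An *assignment* $M$ is a bijection from rows to columns, also viewed as a set of entries. Let $M^*$ be the optimal assignment and $u^*=u(M^*)$. The *excess* of $M$ is $(u(M)-u^*)/m$. The *distance* between two assignments is the number of rows on which they differ.

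The rows are the vertices, and row 1 is the depot. Columns are identified with vertices by a uniformly random bijection $\tau$, independent of $u$. This leaves the distribution of the arc costs unchanged. An assignment $M$ is a tour if $\tau\circ M$ is a single cycle. For fixed $M$, this permutation is uniformly random.

Throughout, $C$ and $c$ denote absolute positive constants that may change from line to line. We fix a sufficiently small $\sigma>0$, put

$$L=\ln(1/\sigma),\qquad b=\sigma^{4/5},$$

and let $m\to\infty$. Besides the Chernoff and Azuma–Hoeffding inequalities, we use three known facts.

* **(F1)** $u^*/m\to\zeta=\pi^2/6$ in probability (Aldous, 2001, for the mean; Talagrand, 1995, for concentration).
* **(F2)** If $v_1,\dots,v_m\ge0$ and $S$ is a uniformly random subset of given size, then $\sum_{i\in S}v_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum v_i^2)$. This is Hoeffding's bound under negative association (Dubhashi and Ranjan, 1998).
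* **(F3)** Suppose a distribution gives mass at most $1/2$ to every interval of length $\varepsilon$. Then a sum of $h$ independent samples lies in any given interval of length $\varepsilon$ with probability at most $C/\sqrt h$ (Rogozin, 1961).

### 2.1 Dual Variables

Let $(\alpha,\beta)$ be an optimal dual solution, chosen independently of $\tau$. Thus $\alpha_i+\beta_j\le u_{ij}$, with equality on $M^*$. Put $v_{ij}=\max(0,\alpha_i+\beta_j)$. Then $0\le v\le u$, and every assignment $M$ satisfies

$$u^*\le v(M)\le u(M). \tag{2}$$

The next proof follows the expansion method of Talagrand (1995) and Frieze and Sorkin (2007).

**Lemma 1.** *Whp, for every optimal dual solution, every $k\le m$, and every set $F$ of at most $k$ entries in distinct rows and columns,*

$$\sum_{e\in F}v_e\le Ck\ln^2\frac{em}{k},\qquad \sum_{e\in F}v_e^2\le Ck\ln^4\frac{em}{k}.$$

**Proof.** Put $B_k=8\ln(em/k)$. For $k\le m/4$, the probability that some $k$ rows have their entries of value at most $B_k$ confined to $2k$ columns is at most

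$$\binom mk\binom m{2k}e^{-B_kk/2}\le (em/k)^{-k}.$$

These bounds sum to $o(1)$. The same holds with rows and columns exchanged. Also, with $q=\lceil m/4\rceil$, every $q\times q$ submatrix has an entry at most 32, except with probability at most $4^me^{-2m}$.

If $u_{ij}\le B_k$ and $M^*(i')=j$, then $\alpha_{i'}\ge-\beta_j\ge\alpha_i-B_k$. Writing $\alpha_{(k)}$ for the $k$th largest $\alpha_i$, we obtain $\alpha_{(k)}\le\alpha_{(2k)}+B_k$ for $k\le m/4$. Iteration gives $\alpha_{(k)}\le\alpha_{(q)}+C\ln^2(em/k)$ for all $k$, and similarly for $\beta$.

Since $\alpha_{(q)}+\beta_{(q)}\le32$, we can shift $\alpha$ and $\beta$ in opposite directions to make both of these values at most 16. Summing over the $k$ largest values proves the lemma. □

### 2.2 Counting Assignments

**Lemma 2.** *(a) For fixed $E,a>0$, whp at most $m\exp(4\sqrt{Ea}\,m)$ assignments have excess at most $E$ and distance at most $am$ from $M^*$.*

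*(b) Whp a tour can be obtained from $M^*$ by replacing $O(\ln m)$ entries with entries of value at most $m^{0.6}$.*

**Proof.** We condition on an optimal basis, as in Dyer, Frieze and McDiarmid (1986).

Represent an entry $(i,j)\notin M^*$ by an arc from row $i$ to the row $i'$ with $M^*(i')=j$, and give this arc length $u_{ij}-u_{i'j}$. Let $B$ consist of $M^*$ and the shortest path arborescence rooted at row 1. Then $B$ is a spanning tree on the rows and columns. It determines a dual solution whose reduced costs $\rho_{ij}=u_{ij}-\alpha_i-\beta_j$ vanish on $B$.

Almost surely, $B$ is the only set consisting of an assignment and such a rooted arborescence for which all reduced costs are non-negative. Hence, given $B$ and its entries, the other entries are independent and uniform on $[v_{ij},m]$. By Lemma 1 we may assume that all $v_{ij}\le C\ln^2m$. For each entry outside $B$ and each $t>0$, we then have $\mathbf E\,e^{-t\rho_{ij}}\le2/(tm)$.

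(a) An assignment $M$ corresponds to a set of vertex-disjoint directed cycles on the rows. Its distance from $M^*$ is their total number of vertices, and $u(M)-u^*$ is their total reduced cost.

Every cycle has some number $q\ge1$ of arcs outside the arborescence. It is determined by the sequence of their tails and the numbers of vertices on the tree paths ending at these tails, because a tree path can be traced backwards in only one way.

Put $t=2\sqrt{a/E}$ and $t'=2\sqrt{E/a}$. Give a cycle with $l$ vertices and reduced cost $\rho$ the weight $e^{-t\rho-t'l}$. The expected weights of all cycles sum to at most

$$\sum_{q\ge1}\Big(m\cdot\frac2{tm}\sum_{l\ge1}e^{-t'l}\Big)^q\le\sum_{q\ge1}\Big(\frac2{tt'}\Big)^q=1.$$

Give $M$ the product of the weights of its cycles. Disjoint cycles have independent weights, so the total weight of all assignments has expectation at most $e$. It is therefore at most $m$ whp. Each assignment being counted has weight at least $\exp(-4\sqrt{Ea}\,m)$, which proves (a).

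(b) This is the patching argument of Karp (1979). Whp $\tau\circ M^*$ has at most $2\ln m$ cycles. In each cycle other than the longest, choose an arc $(x,x')$ and allot to it $m/(8\ln^2m)$ arcs of the longest cycle, using disjoint allotments.

For each allotted arc $(i,i')$, both $(x,i')$ and $(i,x')$ cost at most $m^{0.6}$ with probability at least $m^{-0.8}/4$, independently. Whp every cycle has such an arc. Performing these exchanges gives a tour. □

### 2.3 Many Distant Tours

Aldous and Percus (2003) predicted that changing a fraction $a$ of the optimal assignment costs an excess of order $a^3$. The next lemma achieves order $a^{5/2}$, for exponentially many solutions at once. What matters below is that the exponent exceeds 2.

**Lemma 3.** *Fix $0<\gamma\le c\sigma^2$. There is a random list of at most $e^{\gamma m+o(m)}$ assignments, chosen independently of $\tau$, that whp contains at least $e^{\gamma m}/2$ tours of excess at most $4\sigma^2$ and pairwise distance at least $bm/2$.*

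**Proof.** Let $\xi_e=\pm1$ be independent random signs, and put $u^\sigma_e=(1+\sigma\xi_e)u_e$. This variable has density $1/(m(1-\sigma^2))$ on $[0,m(1-\sigma)]$, and smaller density beyond. With $H$ its distribution function, put

$$\hat u_e=m(1-\sigma^2)H(u_e^\sigma).$$

The $\hat u_e$ are independent and uniform on $[0,m(1-\sigma^2)]$. Moreover $\hat u\le u^\sigma$, with equality wherever $\hat u\le m(1-\sigma)$.

Let $M=M(\xi)$ be optimal for $\hat u$. By Lemma 1 applied to $\hat u$, whp $\hat u=u^\sigma$ on $M$. Applying (F1) to $\hat u$, and to the analogous matrix for $2\sigma$, gives whp

$$u^\sigma(M)\le(1-\sigma^2)\zeta m+o(m),\qquad u^{2\sigma}(M)\ge(1-4\sigma^2)\zeta m-o(m). \tag{3}$$

Call $\xi$ *good* if the following hold:

1. $M$ has excess at most $3.5\sigma^2$.
2. $\sum_{e\in M}\xi_ev_e\le-\sigma m$.
3. At most $\exp(C\sigma^{1.3}Lm)$ assignments of excess at most $4\sigma^2$ lie within distance $bm$ of $M$.
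4. Some tour of excess at most $4\sigma^2$ lies within distance $\sqrt m$ of $M$.

We check that $\xi$ is good whp. Property 1 follows from (3), the identity $u=2u^\sigma-u^{2\sigma}$, and $2\zeta<3.5$. Next,

$$\sigma\sum_{e\in M}\xi_eu_e=u^\sigma(M)-u(M)\le-\zeta\sigma^2m+o(m).$$

By (2), replacing $u$ by $v$ changes the sum by at most $3.5\sigma^2m$. This gives Property 2.

Let $M'$ be an assignment counted in Property 3. By (2) and Lemma 1,

$$\hat u(M')-\hat u(M)\le u^\sigma(M')-u^\sigma(M)\le4\sigma^2m+\sigma\,u(M\triangle M')\le C\sigma bL^2m.$$

Lemma 2(a), applied to $\hat u$ with $a=b$, now gives Property 3. Lemma 2(b), applied to $\hat u$, gives a tour whose new entries have total $u$-cost $o(m)$. This gives Property 4.

Now fix $u$ satisfying Lemma 1 and $\xi$ satisfying Property 3. Let $\xi'$ be an independent sign vector. Suppose $\xi'$ is good and $M(\xi')$ is within distance $bm$ of $M$. Then either

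$$\sum_{e\in M}\xi'_ev_e\le-\frac{\sigma m}2,\qquad\text{or}\qquad \sum_{e\in M'}\xi'_ev_e-\sum_{e\in M}\xi'_ev_e\le-\frac{\sigma m}2$$

for some $M'$ counted in Property 3. By Lemma 1 and Hoeffding's inequality, this has probability at most

$$e^{-c\sigma^2m}+\exp\Big(C\sigma^{1.3}Lm-\frac{c\sigma^2m}{bL^4}\Big)\le2e^{-c\sigma^2m},$$

since $\sigma^2/b=\sigma^{1.2}$.

Sample $\lceil e^{\gamma m}\rceil$ independent sign vectors. By Markov's inequality, whp at least half are good. By a union bound, whp the assignments of any two good ones are at distance more than $bm$. The required list consists of all assignments within distance $\sqrt m$ of a sampled $M(\xi)$. □

## 3. Lower Bounds for Tours

For a route $W=(e_1,\dots,e_m)$ on the $m$ vertices, define

$$G(W)=\sum_{k=1}^m w_k\,u(e_k),\qquad w_k=\frac{k-(m+1)/2}{m},\qquad f(W)=u(W)-\lambda G(W).$$

The quantity $G$ is large when cheap arcs come first. With $A=N-(m-1)/2$ and $\lambda=m/A$,

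$$\sum_{k=1}^m(N-k+1)\,u(e_k)=A\,f(W). \tag{4}$$

From now on, $\sigma^{3/2}\le\lambda\le2\sigma^{3/2}$.

Put $\mu=u^*/m$. For a walk $I$ with $|I|$ arcs, let $X(I)=u(I)-\mu|I|$ be its *centered cost*. Since $\sum w_k=0$, centering the costs does not change $G$.

We shall use summation by parts in the following form. If weights are monotone along $I$ and bounded in absolute value by $w$, then the weighted sum of the centered costs has absolute value at most $3w\max|X(I')|$, where $I'$ ranges over the initial parts of $I$.

**Lemma 4.** *Fix $E,\kappa\in(0,1]$. Whp, for every tour of excess at most $E$ and every collection of at most $\kappa m$ arc-disjoint subpaths $I_j$ of it,*

$$\sum_j|X(I_j)|\le Cm\Big(E^{1/4}+\sqrt{\kappa\ln(e/\kappa)}\Big). \tag{5}$$

**Proof.** Fix $u$ satisfying Lemma 1 and Lemma 2(a) with $a=1$. There are at most $me^{4\sqrt E m}$ assignments $M$ to consider.

Condition on $M$ being a tour, and list its arcs from a uniformly random starting point. This lists the entries of $M$ in uniformly random order. For a fixed set of positions, (F2) and Lemma 1 show that the sum of the corresponding $v_e$ deviates from its mean by more than $tm$ with probability at most $2e^{-ct^2m}$.

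At most $\exp(C\kappa\ln(e/\kappa)m)$ sets of positions are unions of at most $\kappa m+1$ intervals. Take a union bound over these sets and over $M$. Apply the result separately to the subpaths with positive deviation and to those with negative deviation. This proves (5) for the costs $v$, centered at $v(M)/m$. By (2), passing to $u$ and $\mu$ adds at most $2Em$. □

**Lemma 5.** *Whp every tour $T$ satisfies $f(T)\ge u^*-C\sigma^2m$.*

**Proof.** Apply Lemma 4 with $\kappa=\sigma^2$ to the finitely many values $E=2^j\sigma^2\le1$, $j\ge0$. Summation by parts gives $|G(T)|\le CE^{1/4}m$ for tours of excess at most $E$. Thus a tour of excess $x\le1/2$ satisfies

$$\frac{f(T)-u^*}{m}\ge x-C\sigma^{3/2}\max(x,\sigma^2)^{1/4}\ge-C\sigma^2.$$

If $x>1/2$, then $G(T)\le u(T)/2$ and $u^*\le 2m$ give $f(T)\ge(1-\lambda/2)u(T)\ge u^*$. □

## 4. Recombination of Two Tours

Define

$$\theta=\sigma^{1/50},\qquad \eta=\theta^{5/4},\qquad \ell=\lfloor\theta m\rfloor,\qquad r=\lfloor\theta^3bm\rfloor.$$

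In this section $u$ is fixed. We also fix two assignments $M_1,M_2$ at distance at least $bm/2$, and put $T_i=\tau\circ M_i$. Probabilities refer to $\tau$. A probability is *exponentially small* if it is at most $e^{-\gamma_1m}$ for large $m$, where $\gamma_1>0$ depends only on $\sigma$.

### 4.1 Crossings

**Lemma 6.** *Except with exponentially small probability, the following holds if $T_1$ and $T_2$ are tours. Let $I$ be a union of at most $r$ sets of consecutive vertices of $T_1$, and let $J$ be such a union for $T_2$. If $|I|,|J|\ge\eta m$, then $I\cap J\ne\emptyset$.*

**Proof.** We may assume that $|I|=|J|=\lceil\eta m\rceil$ and that the paths making up each set are disjoint. Fix their initial vertices and their lengths. There are at most $\exp(C\theta^3bLm)$ choices.

Write $T_2=T_1\circ\varphi$, where $\varphi=M_1^{-1}M_2$. Since $\varphi$ moves at least $bm/2$ vertices, we can select $\lceil bm/7\rceil$ disjoint pairs $(x,\varphi(x))$ of distinct vertices that avoid the initial vertices of $I$.

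Reveal the uniformly random permutation $T_1$ along the paths of $I$. If a vertex repeats, this choice describes no counterexample. Otherwise, the non-initial vertices of $I$ form a uniformly random subset of the remaining vertices. Let

$$F=\{x\notin I:\varphi(x)\in I\}.$$

Each selected pair contributes a vertex to $F$ with probability at least $\eta/2$. Reveal the membership in $I$ of the vertices of these pairs one at a time. A swap of two vertices changes the count by at most 2, so Azuma's inequality gives $|F|\ge\eta bm/20$, except with probability $e^{-c\eta^2bm}$.

Suppose $I\cap J=\emptyset$ and $x\in J\cap F$. Then $x$ ends a path of $J$ or $\varphi(x)$ ends a path of $I$, since otherwise $T_2(x)=T_1(\varphi(x))$ lies in both sets. Hence $|J\cap F|\le2r$.

Now reveal the paths of $J$, stopping if a vertex repeats or lies in $I$. At each step, either the next vertex is already known to lie in $I$, or it is uniform among the values of $T_1$ not yet used. As long as at most $2r$ vertices of $F$ have been met, each step therefore stops the process or meets a new vertex of $F$ with probability at least $\eta b/30$.

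At least $\eta m-r$ steps are required, and $r$ is much smaller than $\eta^2bm$. By Chernoff's bound, a counterexample results with probability at most $e^{-c\eta^2bm}$. Since $\eta^2=\theta^{5/2}$ is much larger than $\theta^3L$, a union bound completes the proof. □

### 4.2 Construction of the Routes

Put $q=\lfloor m/\ell\rfloor$. Call two tours *aligned* if they are at the same vertex after $j\ell$ arcs, for each $j=1,\dots,q-1$.

We assume that every interval of length $1/300$ contains at most $m/100$ entries of $u$. This holds whp, by Chernoff's bound applied to a grid of overlapping intervals of length $1/150$.

**Lemma 7.** *Suppose also that $M_1$ and $M_2$ have at least $m/40$ common entries. Except with exponentially small probability, the following holds. If $T_1,T_2$ are aligned tours satisfying (5) for $E=4\sigma^2$ and $\kappa\in\{\sigma^2,2\theta^3b\}$, then there are routes $W,W'$ with*

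$$\chi^W+\chi^{W'}=\chi^{T_1}+\chi^{T_2},\qquad G(W)+G(W')\ge2\sigma^{0.45}m.$$

**Proof.** We may assume the conclusion of Lemma 6. By (F2), we may also assume that any $\ell$ consecutive arcs of either tour include at least $\ell/50$ arcs common to both tours. The *vertices* of a subpath will mean the heads of its arcs.

*Step 1: a route that crosses itself.* Divide the positions into $q$ blocks of length $\ell$, adding the remainder to the last block. Let $W_0$ follow $T_1$ on the odd blocks and $T_2$ on the even blocks. Let $W'$ do the opposite. By alignment, both are routes. We shall obtain $W$ by reordering the arcs of $W_0$.

Call the first two blocks of $W_0$ the *early zone* and the last two the *late zone*. Each zone contains a block of each tour.

Let $Q$ be block 202 of $W_0$. Blocks $3,5,\dots,201$ are arc-disjoint, so one of them, $P$, has at most $\ell/100$ arcs in common with $Q$. Call an arc *free* if it belongs to both tours and to exactly one of $P$ and $Q$. Each of $P$ and $Q$ has at least $\ell/100$ free arcs.

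By Lemma 6, some vertex $x_0$ is among both the first $\lceil\eta m\rceil$ vertices of $P$ and the last $\lceil\eta m\rceil$ vertices of $Q$. Let $U$ be the closed subwalk of $W_0$ between these two visits. It has at most $200\ell$ arcs. The parts $P'$ of $P$ and $Q'$ of $Q$ that lie in $U$ each have at least $\ell/200$ free arcs.

*Step 2: cutting $U$ into pieces.* Put $h=\lfloor\ell/(400r)\rfloor$. This number is large, but bounded as $m\to\infty$. Scan $P'$ and end a *chunk* as soon as it contains $h$ free arcs, a vertex of the early zone, and a vertex of the late zone.

At least $r$ chunks are completed. Otherwise, delete the last arc of each chunk. Together with the unfinished remainder, this leaves at most $r$ subpaths, each failing one of the three conditions. Those with fewer than $h$ free arcs, together with the deleted arcs, account for at most $rh\le\ell/400$ free arcs. So for one of the zones, the subpaths that miss it have at least $\ell/800\ge\eta m$ vertices. They avoid the $T_2$-block of that zone, contrary to Lemma 6.

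The same argument applies to $Q'$. Keep the first $r$ chunks on each side. Form a bipartite graph on the even-numbered chunks, joining a chunk of $P'$ to a chunk of $Q'$ when they share a vertex.

This graph has a matching of size $d=\lceil r/4\rceil$. If not, König's theorem gives at least $r/5$ chunks on each side with no edge between them. Each of these two collections has at least $rh/5\ge\eta m$ vertices, again contrary to Lemma 6.

Choose a shared vertex for each matched pair, and cut the cyclic walk $U$ at the corresponding visits in $P'$ and $Q'$. The $2d$ resulting *pieces* are the arcs of a connected directed multigraph $\Gamma$ on $d$ vertices, with all in-degrees and out-degrees equal to 2. Every piece contains an odd-numbered chunk, and so meets both zones.

Call the piece leading from $P'$ to $Q'$ *long*. In each other piece, designate $h$ free arcs. A designated arc occurs exactly once among the pieces that are not long.

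*Step 3: the piece costs are far from potential differences.* For $\psi\in\mathbb R^d$, let $\Delta_e\psi$ be the value of $\psi$ at the head of piece $e$ minus its value at the tail. We claim that, except with exponentially small probability,

$$\sum_{e\in\Gamma}|X(e)-\Delta_e\psi|\ge c\,d\sqrt h\quad\text{for all }\psi. \tag{6}$$

Let $S$ be the set of rows, other than the depot, on which $M_1$ and $M_2$ agree. Every permutation of $S$ commutes with $\varphi$. Renaming the vertices of $S$ in both tours therefore preserves the distribution of $(T_1,T_2)$. Condition on this pair up to such a renaming, and make all choices in Steps 1 and 2 without reference to the names. The costs $u_{i,M_1(i)}$, $i\in S$, are then placed on the corresponding common arcs in uniformly random order.

Omit the long piece from the sum in (6). The remaining graph is connected, and the minimum over $\psi$ is attained at a point where the terms vanish on a spanning tree. Indeed, if the vanishing terms do not connect all vertices, we can shift $\psi$ on one component, without increasing the sum, until another term vanishes. There are at most $4^d$ spanning trees.

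Fix one of them. Reveal all costs on $U$ except those of the designated arcs in the $d$ pieces that are neither long nor in the tree. This determines $\Delta\psi$. Then reveal these $d$ pieces one at a time.

At each stage, $h$ costs are drawn without replacement from at least $m/50$ remaining entries of $u$. At most half of these entries lie in any interval of length $1/300$. Since $h$ is bounded, the draws are within $o(1)$ in total variation of independent draws. By (F3), for a suitable $c$, the conditional probability that $|X(e)-\Delta_e\psi|\le2c\sqrt h$ is at most $2^{-10}$.

This occurs for at least $d/2$ pieces with probability at most $2^d2^{-5d}$. Summing over the trees, (6) fails with probability at most $4^{-d}$.

*Step 4: moving cheap pieces forward.* By linear programming duality, the minimum of the left side of (6) equals the maximum of $\sum_e t_eX(e)$ over circulations $t$ in $\Gamma$ with $-1\le t_e\le1$. The all-ones vector is a circulation, so $(1+t)/2$ ranges over the circulations with values in $[0,1]$. This polytope is integral. Hence $\Gamma$ splits into two arc sets $R^+$ and $R^-$, each an arc-disjoint union of directed cycles, with

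$$X(R^+)-X(R^-)\ge c\,d\sqrt h\ge c\,\theta^2\sqrt b\,m. \tag{7}$$

Each of these cycles is a closed walk that meets both zones. Delete $U$ from $W_0$. Insert each cycle of $R^-$ at one of its vertices in the early zone, and each cycle of $R^+$ at one of its vertices in the late zone. The result is a route $W$ with $\chi^W=\chi^{W_0}$.

In $W$, the arcs of $R^\pm$ have weights $w_k=\pm\frac12+O(\theta)$. Split the pieces at the insertion points, the block boundaries and $x_0$. This gives at most $2r$ subpaths, and those taken from the same tour are arc-disjoint. The weights are monotone along each. By summation by parts and (5), the arcs of $U$ contribute to $G(W)$ at least

$$\tfrac12\big(X(R^+)-X(R^-)\big)-C\theta m\Big(\sigma^{1/2}+\sqrt{\theta^3bL}\Big).$$

The other arcs of $W$, and all arcs of $W'$, form $O(q)$ subpaths of the two tours, with monotone weights along each. By (5) with $\kappa=\sigma^2$, their contribution has absolute value at most $C\sigma^{1/2}m$. Combining these estimates with (7),

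$$G(W)+G(W')\ge\theta^2\sqrt b\,m\,\big(c-C\sqrt{\theta L}\big)-C\sigma^{1/2}m.$$

Since $\theta^2\sqrt b=\sigma^{0.44}$, the lemma follows for small $\sigma$. □

## 5. The Size of the Enumeration

**Proposition 8.** *For every sufficiently small fixed $\sigma$ there is $\gamma>0$ such that whp there is a set $\mathcal H$ of at least $e^{\gamma m/2}$ tours with the following property. Any 20 members of $\mathcal H$ include two tours $T_1,T_2$ for which there are routes $W,W'$ with*

$$\chi^W+\chi^{W'}=\chi^{T_1}+\chi^{T_2},\qquad \frac{f(W)+f(W')}2\le\min_Tf(T)-\sigma^2m.$$

*Neither route has a closed subwalk with at most $g=\lfloor\ln m/(6\ln\ln m)\rfloor$ arcs.*

**Proof.** Choose $\gamma$ as in Lemma 3, and smaller than one third of the exponent in Lemma 7. The list in Lemma 3 is independent of $\tau$. Hence whp the conclusion of Lemma 7 holds for every pair in the list that meets its hypotheses. Start with the tours supplied by Lemma 3.

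The expected number of directed cycles with at most $g$ arcs, all of cost at most $\ln^3m$, is at most $\sum_{j\le g}\ln^{3j}m\le2\sqrt m$. Whp these cycles cover at most $m^{2/3}$ vertices. In each tour, *mark* these vertices, together with the tails of the at most $2m/\ln^3m$ arcs of that tour that cost more than $\ln^3m$.

For each tour, record its marked vertices, the $g$ successors of each, and the vertices reached after $\ell,2\ell,\dots$ arcs. There are $e^{o(m)}$ possible records. Let $\mathcal H$ be a largest set of tours with the same record. Then $|\mathcal H|\ge e^{\gamma m/2}$, and its members are aligned.

The union of two members has no directed cycle with at most $g$ arcs. Such a cycle would contain a marked vertex. From there both tours follow the same $g$ arcs, so the cycle would lie within a single tour.

Whp the matrix has at most $5m$ entries of value at most 4. Each member of $\mathcal H$ costs at most $2m$, and so uses at least $m/2$ of these entries. For 20 members, inclusion–exclusion shows that the 190 pairwise intersections have total size at least $10m-5m$. Some pair therefore has at least $m/40$ common entries.

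For this pair, Lemmas 4 and 7 give routes with

$$\frac{f(W)+f(W')}2\le u^*+4\sigma^2m-\sigma^{1.95}m.$$

Comparison with Lemma 5 completes the proof, since $\sigma^{1.95}/\sigma^2\to\infty$ as $\sigma\to0$. □

**Proof of Theorem 2.** Put $m=n$ and $u=nc$, adding independent diagonal entries. Take $\sigma=K^{-2/3}$ and $N=Kn$. Then $\lambda$ in (4) lies in $[1/K,2/K]$, and $z=Af/m$.

A convex set containing 20 members of $\mathcal H$ contains the point $y=(\chi^{T_1}+\chi^{T_2})/2$ given by Proposition 8. The routes $W$ and $W'$ are admissible, so

$$\Phi(y)\le z^*-\sigma^2A\le z^*-\sigma^2n.$$

For $\delta<\sigma^2$, a certificate for $z^*-\delta n$ therefore has at least $|\mathcal H|/19$ sets. Decreasing $\delta$ gives the theorem. □

**Proof of Theorem 1.** Call a non-depot vertex *short* if $p_j=1$. Call a tour *sorted* if it visits the short vertices first. Lemma 9 in the Appendix shows that whp the best sorted tour costs $z^*+o(n)$.

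Let $m-1$ be the number of short vertices, so that $m=(1+o(1))n/K$ whp. The cost of a sorted tour is

$$\sum_{k=1}^m(n-k+1)\,s(e_k)+Z_0,$$

where $Z_0$ depends only on the order of the remaining vertices. Fix an order minimizing $Z_0$, and let $j^*$ be its first vertex. This order does not depend on the change-over times of arcs leaving the depot or a short vertex.

Form an instance on the depot and the short vertices. Give arc $(i,j)$ the cost $u_{ij}=ms_{ij}$, except that arcs entering the depot cost $ms_{ij^*}$, and add independent diagonal entries. Given the processing times and the fixed order, the entries are independent and uniform on $[0,m]$.

Each route of this instance extends to a route on $V$: redirect its last arc to $j^*$ and append the fixed order. By (4) with $N=n$, the extension costs $Af/m+Z_0$. Here $A\ge n/2$, and whp $\lambda\in[1/K,2/K]$.

Apply Proposition 8 with $\sigma=K^{-2/3}$. Extension preserves the identity between the arc vectors, and the extended routes are admissible for large $n$. Their mean cost is at most $z^*+o(n)-\sigma^2n/2$. The counting argument used for Theorem 2 finishes the proof. □

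## 6. Conclusion

For a natural family of random sequencing instances, replacing tour length by total flow time raises the cost of enumeration from quasi-polynomial to exponential. This holds for all algorithms that use the position-indexed bound and branch and cut in the arc variables. On these instances, no further knowledge of the TSP polytope can remove the difficulty. A subexponential method must use something more, such as a stronger relaxation of the positions.

The constant $K_0$ given by the proof is very large, so the theorems make no prediction for particular benchmark sizes. The proof needs a long stretch of the tour on which the multipliers vary little and the set of vertices is essentially fixed. The DMP with independent uniform costs has no such stretch, and that case remains open. The power of branching and cutting on position variables also remains open.

## Appendix

Here $K\ge K_0$ is fixed, and implied constants may depend on $K$. Whp each processing time occurs $(1+o(1))n/K$ times.

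**Lemma 9.** *In the model of Theorem 1, whp the best sorted tour costs $z^*+o(n)$.*

**Proof.** Subtract from $z$ the optimal value of the instance without change-over times. What remains is the weighted change-over cost plus the *inversion cost* $\sum\max(0,p_i-p_j)$, summed over pairs of non-depot vertices with $i$ before $j$. Let $Y(s)$ be the minimum of this quantity over all tours, and $Y_1(s)$ its minimum over sorted tours.

Whp $Y\le Y_1\le2Kn$. To see this, treat the classes of equal processing time from the last to the first. By (F1) and Lemma 2(b), each class has a spanning path of total change-over time less than 2, including the arc to the first vertex of the next class or to the depot. For the first class the path starts at the depot. For the other classes, use an independent dummy row as the start.

*Reserving some randomness.* Put $\varepsilon=n^{-0.01}$. Write $s=\min(s',s'')$, where all entries of $s'$ and $s''$ are independent and

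* $s''_{ij}$ is uniform on $[0,1]$ with probability $\varepsilon$, and equals 1 otherwise;
* $\Pr(s'_{ij}>x)=(1-x)/(1-\varepsilon x)$ for $0\le x\le1$.

Then $s'$ is stochastically dominated by $s/(1-\varepsilon)$, and so $Y(s')$ is stochastically dominated by $Y(s)/(1-\varepsilon)$. It suffices to prove that whp

$$Y_1(s)\le Y(s')+o(n). \tag{A.1}$$

Indeed, (A.1) gives $\mathbf E\min(Y_1/n,2K)\le\mathbf E\min(Y/n,2K)+o(1)$. Since $Y\le Y_1$, and $Y_1\le2Kn$ whp, it follows that $(Y_1-Y)/n\to0$ in probability.

*Sorting.* Take an optimal tour for $s'$. Its inversion cost is $O(n)$. Move the short vertices to the front, preserving both relative orders. This does not increase the inversion cost.

Call each newly created arc a *gap*. The $j$th run of short vertices was preceded by at least $j-1$ other vertices, so there are $O(\sqrt n)$ gaps. Only $O(\sqrt n)$ short vertices move by more than $\sqrt n$ positions. Declare their entering arcs to be gaps too. The multiplier of every other arc increases by a factor of at most $1+o(1)$. Apart from the change-over times of the gaps, the sorted tour therefore has value at most $Y(s')+o(n)$.

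Let $m-1$ be the number of short vertices. Divide the first $m$ arcs, and separately the next $\lfloor n/(2K)\rfloor$ arcs, into *large windows* of $\Theta(n^{0.9})$ consecutive arcs. Divide the rest into *small windows* of $\Theta(n^{0.1})$ arcs.

The large windows contain only $O(1)$ vertices with $p_j\ge3$, and the small windows contain only $O(1)$ gaps, because each of these accounts for $\Omega(n)$ inversions. Thus reordering the interior vertices of the large windows changes multipliers by a factor $1+o(1)$ and the inversion cost by $O(n^{0.9})$. Reordering the small windows that contain gaps changes the cost of retained arcs and inversions by $O(n^{0.2})$. The tour remains sorted.

*Removing the gaps.* Treat the gaps one at a time. Let $(x,x')$ be a gap in a window of $D$ arcs, and put $t=\lceil D^{1/3}\rceil$. Split the longer side of the window into two halves. For an arc $(i,i')$ in the earlier half and an arc $(j,j')$ in the later half, replacing these two arcs and the gap by

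$$(x,i'),\qquad(j,x'),\qquad(i,j')$$

again gives a tour.

Consider only arcs $(i,i')$ and $(j,j')$ that share no vertex with an original gap. Select the $t$ arcs $(i,i')$ with smallest $s''_{xi'}$ and the $t$ arcs $(j,j')$ with smallest $s''_{jx'}$, breaking ties at random. These values have not been examined before, so the two selections are independent and uniform. Among the $t^2$ resulting pairs, choose the one with smallest $s''_{ij'}$.

If the window originally had $k$ gaps, the expected fraction of these $t^2$ values examined earlier is $O(kt^2/D^2)$. Summed over all gaps, this is $o(1)$. So whp at least half of the values are new at every step. By Chernoff's bound, whp at every step all three chosen arcs then have $s''\le D^{-2/3}\ln^2n/\varepsilon$.

Multipliers are at most $n$, so the new arcs cost in total

$$O\Big(n\big(n^{1/2}n^{-0.6}+n^{-1/15}\big)\,n^{0.01}\ln^2n\Big)=o(n).$$

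This proves (A.1). □
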